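# Limits of Structural Controllability-by-Design for Similar Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm of agents with a common sparsity pattern is structurally controllable by design when a test on one agent certifies every topology in a prescribed class. Carvalho, Pequito, Aguiar, Kar and Johansson gave such tests for topologies spanned by cycles and for topologies without sources. We study how far this approach extends in their model, which has directed topologies and independent parameters. For classes given by a lower bound on in-degrees and an upper bound on out-degrees, we obtain an exact polynomial-time test. We then construct one fixed class, recognizable in polynomial time, for which the exact test is EXPTIME-complete. It consists of the topologies on which a fixed reference agent is structurally controllable. An agent with $n$ states and inputs can succeed on all its members with fewer than $2^{2^{\varepsilon n}}$ nodes and fail on a larger one. We prove matching exponential and doubly exponential upper bounds for every fixed reference agent. Finally, exact verification needs $\Theta(n^2)$ bits of communication when one party knows the agent and another knows the topology.

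## I. Introduction

The agents of a swarm are usually designed before their number and interconnections are known. One would therefore like to certify an agent once, for all the topologies in which it may be deployed. The same question arises when a certified agent is redesigned: does the new model work wherever the old one did?

Carvalho et al. [1] study controllability-by-design for *similar systems*, whose subsystems share a dynamics pattern $\bar A$, an input pattern $\bar B$ and a coupling pattern $\bar H$. Suppose that $(\bar A\lor\bar H,\bar B)$ is structurally controllable. They show that the network is then structurally controllable on every topology spanned by disjoint cycles [1, Theorem 3]. If the isolated subsystem also has a matching covering its states, it suffices that the topology have no source [1, Theorem 2]. They observe that the cycle condition is not necessary.

Both results pair an easy test on the topology with an easy test on the agent. Since any given network can be checked by bipartite matching, one might expect such pairs to exist quite generally. We show that they exist for degree bounds, and that they provably do not exist in general.

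**Related Work:** Structural controllability goes back to [2], [3] and is surveyed in [4], [5]. For structurally identical subsystems, [6] minimizes the number of interconnections. Sufficient conditions for Kronecker products, using spanning cycles or self-loops, appear in [7]. For numerically identical subsystems, [8] explains why controllability of the subsystem and of the topology need not give controllability of the network. Interchangeability of subsystems is studied in [9] for strong structural controllability with single-input single-output nodes, where there are finitely many classes. To our knowledge, the complexity of certifying an agent over a class of topologies in the model of [1] has not been determined.

Some of our tools come from other areas. Counting node types by linear inequalities is standard in finite model reasoning [10]. Encoding alternating computations [11] by labeled trees is standard for tree automata [12]. Our task is to realize such an encoding with identical agents, unlabeled topologies, and a property that is preserved when edges are added.

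**Main Contributions:** Let $n$ bound the number of states plus inputs of the agent under test.

(i) We give an exact polynomial-time test for structural controllability on all topologies with in-degrees at least $\alpha$ and out-degrees at most $\beta$, where $1\le\alpha\le\beta$. The two conditions of [1] are its extreme cases.

(ii) We construct a fixed agent $P_*$ such that deciding whether a given agent works wherever $P_*$ does is EXPTIME-complete. The smallest counterexample has $2^{2^{\Theta(n)}}$ nodes in the worst case. No fixed reference agent requires more than exponential time or doubly exponential counterexamples.

(iii) We show that an exact criterion consisting of inequalities between topology invariants and agent invariants needs $2^{\Theta(n^2)}$ inequalities. The corresponding two-party problem needs $\Theta(n^2)$ bits, even with randomization.

Section II states the problem and Section III collects preliminaries. Section IV contains the results, Section V gives an example, and Section VI concludes.

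## II. Problem Statement

An *agent* is a triple $P=(\bar A,\bar B,\bar H)$ of binary matrices. Its *size* $|P|$ is its number of states plus inputs. A *topology* $E$ is a nonempty finite digraph without loops, with $\bar E_{vu}=1$ when $u\to v$ is an edge. A *source* is a node of in-degree zero. As in [1], the similar system is
$$P[E]=\big((I\otimes\bar A)\lor(\bar E\otimes\bar H),\ I\otimes\bar B\big).$$
All its nonzero entries are independent parameters. It is *structurally controllable* if some choice of them gives a controllable pair. In that case we say that $P$ *works* on $E$.

**Definition 1.** Let $\mathcal T(P)$ be the class of topologies on which $P$ works. An agent $Q$ *replaces* $P$ if $\mathcal T(P)\subseteq\mathcal T(Q)$. A member of $\mathcal T(P)\setminus\mathcal T(Q)$ is a *counterexample*. ⋄

Thus "$Q$ replaces $P$" is the weakest condition on $Q$ that certifies the class $\mathcal T(P)$. Both classes used in [1] have this form (Remark 1).

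*Problem.* For a fixed reference agent $P$, determine how hard it is to decide whether $Q$ replaces $P$, and how large the smallest counterexample can be. Determine also how much information about agent and topology must be exchanged to decide whether one works on the other. ∘

## III. Preliminaries and Terminology

An agent has a *local edge* $y\to x$ if $\bar A_{xy}=1$ or $\bar B_{xy}=1$, and a *coupling edge* $y\to x$ if $\bar H_{xy}=1$. The two kinds are kept distinct. In $P[E]$, a local edge gives $(y,v)\to(x,v)$ for every node $v$. A coupling edge gives $(y,u)\to(x,v)$ for every edge $u\to v$.

A *full matching* selects one edge into every state, with distinct tails. We write $N(S)$ for the set of in-neighbors of $S$.

**Theorem 1 ([2]–[4]).** A pattern is structurally controllable if and only if every state is reachable from an input and there is a full matching. ⋄

By Hall's theorem, a full matching exists if and only if $|N(S)|\ge|S|$ for every set $S$ of states. Equivalently, there is a *fractional* full matching: nonnegative edge weights with total $1$ into each state and at most $1$ out of each vertex.

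Call an agent *proper* if $(\bar A\lor\bar H,\bar B)$ is structurally controllable and $(\bar A,\bar B)$ is not. The next lemma is essentially contained in the proofs of [1].

**Lemma 1.** An agent that is not proper works on all topologies or on none. A proper agent $P$ works on $E$ if and only if $E$ has no source and $P[E]$ has a full matching. It works on the 2-cycle and fails on the single node. ⋄

*Proof.* If $(\bar A,\bar B)$ is structurally controllable, local edges suffice on every topology. If a state is unreachable in $(\bar A\lor\bar H,\bar B)$, so are its copies in $P[E]$. If a set violates Hall's condition there, so does the set of all its copies. This proves the first claim.

Let $P$ be proper. At a source only local edges enter, so $P$ fails. If there is no source, a path from an input to $x$ in $(\bar A\lor\bar H,\bar B)$ lifts backwards from any $(x,v)$, so all states are reachable. Finally, a full matching of $(\bar A\lor\bar H,\bar B)$ lifts to the 2-cycle. ∎

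We will build agents from flow networks.

**Definition 2.** A *module* has *supply*, *relay* and *demand* vertices with positive integer weights. Its arcs, local or coupling, lead from supplies or relays to relays or demands. It is copied over a topology in the same way as an agent.

A *routing* on $E$ is a family of walks, called *routes*, from supplies to demands in the resulting digraph. A demand of weight $w$ must end exactly $w$ routes. Any other vertex of weight $w$ may be visited at most $w$ times in total.

A *line* of length $\ell$ and width $w$ from $x$ to $y$ is a path of $\ell$ coupling arcs through $\ell-1$ new relays of weight $w$, which have no other arcs. ⋄

**Lemma 2.** From a module of total weight $W$ one can construct, in time polynomial in $W$, an agent of size at most $3W$ that works on $E$ if and only if the module has a routing on $E$. ⋄

*Proof.* Replace each vertex of weight $w$ by $w$ twins of weight one. Create a state $x^+$ with a dedicated input for each supply or relay $x$, and a state $y^-$ for each relay or demand $y$. An arc $x\to y$ becomes an edge $x^+\to y^-$ of the same kind. Each relay also gets a local edge $x^+\to x^-$.

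Given a routing, take its arcs, the input edges, and the edges $x^+\to x^-$ of unused relays. These form a full matching. Conversely, a full matching assigns distinct predecessors to all relays and demands. Following predecessors from the demands gives disjoint routes that start at supplies. A full matching also implies reachability, because every plus state is actuated. ∎

## IV. Main Results

We first treat degree bounds (Theorem 2) and give upper bounds for arbitrary reference agents (Theorem 3). We then show that agents can simulate a game on trees (Lemma 3). This yields the lower bounds on time and counterexample size (Theorem 4) and on information (Theorem 5). Agents that are not proper are already covered by Lemma 1.

**Theorem 2.** Let $Q$ be proper, let $1\le\alpha\le\beta$ be integers, and put $\lambda=\beta/\alpha$. The following are equivalent.

1. $Q$ works on every topology in which all node sets $S$ satisfy $|S|\le\lambda|N(S)|$.
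2. $Q$ works on every topology with in-degrees at least $\alpha$ and out-degrees at most $\beta$.
3. There are weights $w_e\ge0$ on the edges of $Q$, with total $1$ into each state, such that every state or input $y$ satisfies
$$\sum_{e\text{ local, out of }y}w_e+\lambda\sum_{e\text{ coupling, out of }y}w_e\le1.\qquad\diamond$$

*Proof.* (1)⇒(2) follows by counting the edges that end in $S$.

(3)⇒(1). Such a topology has no source. Apply Hall's theorem with $\alpha$ copies of each node as a head and $\beta$ copies as a tail. After division by $\alpha$, this gives edge weights $\omega_{uv}$ with total $1$ into each node and at most $\lambda$ out of it. Give weight $w_e$ to each copy of a local edge $e$, and weight $w_e\omega_{uv}$ to the copy of a coupling edge $e$ over $u\to v$. This is a fractional full matching.

(2)⇒(3). Suppose that (3) fails. It holds for $\lambda=1$ because $Q$ is proper, so $\beta>\alpha$. Replacing "total $1$" by "total at least $1$" does not affect feasibility. Farkas' lemma therefore gives numbers $\psi_x\in[0,1]$ for the states and $\pi_y\in[0,1]$ for the states and inputs such that
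$$\textstyle\sum\psi_x>\sum\pi_y,\qquad \psi_x\le\pi_y\ \text{ for local }y\to x,\qquad\psi_x\le\lambda\pi_y\ \text{ for coupling }y\to x.$$
Let $\Delta(\xi)=|\{x:\psi_x>\xi\}|-|\{y:\pi_y>\xi\}|$. Then
$$0<\int_0^\lambda\Delta(\xi)\,d\xi=\int_1^\lambda\sum_{j\ge0}\lambda^{-j}\Delta(\theta\lambda^{-j})\,d\theta .$$
Fix $\theta$ for which the last integrand is positive. Put $S_j=\{x:\psi_x>\theta\lambda^{-j}\}$ and $U_j=\{y:\pi_y>\theta\lambda^{-j}\}$. Local edges into $S_j$ start in $U_j$, and coupling edges into $S_j$ start in $U_{j+1}$. For large $J$,
$$\sum_{j<J}\lambda^{-j}|S_j|>\sum_{j\le J}\lambda^{-j}|U_j|.\tag{1}$$

Take layers $V_0,\dots,V_J$ with $|V_j|=\alpha^j\beta^{J-j}$. For $j<J$, split $V_j$ into groups of size $\beta$ and $V_{j+1}$ into equally many groups of size $\alpha$. Pair the groups, and add all edges from the smaller group to the larger one in each pair. Give each node of $V_J$ its own complete digraph on $\alpha+1$ new nodes, $\alpha$ of which point to it.

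This topology obeys the degree bounds. The in-neighbors of $\bigcup_{j<J}S_j\times V_j$ lie in $\bigcup_{j\le J}U_j\times V_j$, so Hall's condition fails by (1). ∎

**Remark 1.** Let $P_{\alpha,\beta}$ have $\beta$ states with dedicated inputs, each with coupling edges to $\alpha$ further states. By Hall's theorem, the class in item 1 is $\mathcal T(P_{\alpha,\beta})$. The case $\lambda=1$ recovers the cycle condition of [1, Theorem 3]. Adding a self-loop to the unactuated state of $P_{1,1}$ gives the class of topologies without sources. By compactness, item 3 holds for all $\lambda$ exactly when $(\bar A,\bar B)$ has a full matching, which is the hypothesis of [1, Theorem 2]. ⋄

For an arbitrary reference agent there is still a linear program, but it has exponential size.

**Theorem 3.** Let $|Q|=n$. Whether $Q$ replaces $P$ can be decided in time $2^{O(n)}\mathrm{poly}(|P|)$. If it does not, some counterexample has at most $\exp\big(2^{O(n)}\mathrm{poly}(|P|)\big)$ nodes. If both agents are proper, it can be chosen strongly connected. ⋄

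*Proof.* If either agent is not proper, Lemma 1 shows that it suffices to test the single node and the 2-cycle. Assume that both are proper.

For a set $S$ of states of $Q$, let $N_0(S)$ and $N_1(S)$ be the tails of the local and coupling edges into $S$. A *type* is a pair $\tau=(S,X)$ of sets of states of $Q$, with cost $\kappa_\tau=|N_0(S)\cup X|-|S|$. Write $(S,X)\to(S',X')$ if $N_1(S')\subseteq X$. Copy $P$ over this digraph of types, allowing loops and keeping the two kinds of edges distinct.

Consider nonnegative variables $\mu_\tau$ and nonnegative weights on the copied edges, subject to:

- the weight into each state $(x,\tau)$ equals $\mu_\tau$;
- the weight out of each vertex $(y,\tau)$ is at most $\mu_\tau$;
- $\sum_\tau\kappa_\tau\mu_\tau\le-1$.

We claim that this system is feasible if and only if a counterexample exists.

A counterexample $E$ has no source, so some set $W$ violates Hall's condition in $Q[E]$. Give node $v$ the type $(S_v,X_v)$, where $S_v=\{x:(x,v)\in W\}$ and $X_v=\bigcup_{v\to v'}N_1(S_{v'})$. Edges of $E$ map to edges between types, and the costs sum to $|N(W)|-|W|\le-1$. Counting the nodes, and the edges of a full matching of $P[E]$, by type gives a solution.

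Conversely, take a basic solution, clear denominators and multiply by $2n+1$. Create $\mu_\tau$ nodes of each type $\tau$. Join distinct nodes whenever their types are joined. Every nonempty type has at least three nodes, so each weight can be spread evenly over the corresponding edges. This gives a fractional full matching for $P$. For $Q$, the set $W$ formed by the first components of the types satisfies $|N(W)|-|W|\le-(2n+1)$.

Now add two nodes, each joined in both directions to every other node. The topology becomes strongly connected. The agent $P$ works on it, since the new nodes can be matched on their 2-cycle. The set $N(W)$ grows by at most $2n$, so $Q$ fails.

The system has $2^{O(n)}\mathrm{poly}(|P|)$ variables and constraints, with integer coefficients of absolute value at most $n$. Linear programming gives the time bound, and Cramer's rule gives the size bound. ∎

To show that these bounds are attained, we use the following game. Fix an alphabet $\Sigma=\Sigma_1\sqcup\Sigma_2$ with $|\Sigma_1|=|\Sigma_2|=k\ge1$.

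**Definition 3.** A *game* $G$ consists of a finite set $Z$, an initial set $Z_0\subseteq Z$ and, for each letter $a$, a forbidden set $F_a\subseteq Z$ and a map $\delta_a:Z\to2^Z$.

A *tree* is a finite rooted tree in which each node has zero or two ordered children, and each $i$-th child $u$ carries a letter $a(u)\in\Sigma_i$. Put $Y_{\rm root}=Z_0$, and $Y_u=\bigcup_{z\in Y_v}\delta_{a(u)}(z)$ when $u$ is a child of $v$. The tree *wins* $G$ if $Y_v\cap F_{a(u)}=\emptyset$ whenever $u$ is a child of $v$, and $Y_v=\emptyset$ at every leaf. ⋄

**Lemma 3.** For each $k$ there is an agent $P$, depending only on $k$, with the following property. To each game $G$ one can assign in polynomial time an agent $Q_G$ of size $O_k(|Z|+1)$, and to each tree $T$ a topology $E_T$ with $O_k(|T|)$ nodes, such that:

(a) if $P$ works and $Q_G$ fails on a topology with $r$ nodes, then some tree with at most $r$ nodes wins $G$;

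(b) $P$ works on $E_T$, and $Q_G$ fails on $E_T$ if and only if $T$ wins $G$. ⋄

The idea is that a topology can label a node by exhausting some of its supplies from prescribed distances. The agent $P$ forces enough supplies to remain for the labels to describe trees. The agent $Q_G$ has one extra demand at each root, which it meets by finding an error in the tree.

*Proof.* **Step 1: the agents.** Introduce $h=4k+2$ *flags*: the letters $a\in\Sigma$, a primed copy $a'$ of each letter, and two stop flags $e_1,e_2$. Identify the flags with the integers $1,\dots,h$. Below, weights equal one and arcs are local unless stated otherwise. We identify each module with its agent from Lemma 2.

The module $P$ has:

- **(P1)** for each flag $f$, a supply $s_f$ of weight $3$, a demand $t_f$, and a line from $s_f$ to $t_f$ of length $f$ and width $6h$;
- **(P2)** for each flag $f$, a relay $c_f$ and an arc $s_f\to c_f$;
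- **(P3)** a demand $d$, with arcs $c_{a'}\to d$ for all $a\in\Sigma$;
- **(P4)** for $i=1,2$, a demand $g_i$, an arc $c_{e_i}\to g_i$, and for each $a\in\Sigma_i$ a line from $c_a$ to $g_i$ of length $h+1$ and width $1$.

Put $M=2k(|Z|+1)+1$. The module $Q_G$ has:

- **(Q1)** a copy of (P1) with all weights multiplied by $M$;
- **(Q2)** for each $z\in Z$, a relay $p_z$ with arcs from $s_{e_1}$ and $s_{e_2}$;
- **(Q3)** a demand $g$, with arcs from $s_a$ for $a\in\Sigma$ and from $p_z$ for $z\in Z_0$;
- **(Q4)** for each $a\in\Sigma$ and $z\in Z$, a relay $\sigma_{a,z}$, a demand $d_{a,z}$ with arcs from $s_a$, $s_{a'}$ and $\sigma_{a,z}$, and a line from $\sigma_{a,z}$ to $p_z$ of length $h+1$ and width $1$;
- **(Q5)** arcs into $\sigma_{a,z}$ from $s_b$ and $s_{b'}$ for all letters $b\ne a$, from $s_a$ if $z\in F_a$, and from $p_y$ for all $y\in\delta_a(z)$.

The total weight of $Q_G$ is $O_k(|Z|+1)$.

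**Step 2: reading trees from a routing of $P$.** Fix a routing of $P$ on any topology. A node *holds* the flag $f$ if its relay $c_f$ is used. By (P3), every node holds a primed flag. Call a node a *root* if it holds no unprimed letter.

Explore from each root, giving it the set $Y=Z_0$. At a node $v$, apply the first rule that fits.

1. If $Y_v=\emptyset$, stop at $v$.
2. If $v$ holds a stop flag, declare $v$ *defective* and stop at $v$.
3. Otherwise, the route into $(g_i,v)$ comes from some $(c_{a_i},u_i)$ with $a_i\in\Sigma_i$. If for some $i$ the node $u_i$ holds an unprimed letter other than $a_i$, or $Y_v\cap F_{a_i}\ne\emptyset$, declare $v$ defective and stop at $v$.
4. Otherwise, make $u_i$ the $i$-th child of $v$, with letter $a_i$. Define $Y_{u_i}$ as in Definition 3 and continue from both children.

A child holds exactly one unprimed letter $a$, and its relay $c_a$ carries only one route. Hence it has only one possible parent. Roots are never children. The explorations therefore produce disjoint finite trees, and no node is visited twice. A tree without a defective node wins $G$.

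**Step 3: if every explored tree has a defective node, then $Q_G$ works.** Repeat $M$ times each route of $P$ that ends at a demand $t_f$. This serves (Q1). It leaves at least $M$ units in $(s_f,v)$ whenever $v$ holds $f$. All further routes will start at such supplies.

In each tree, choose a defective node $v$. Start a route to $(p_z,v)$, for some $z\in Y_v$, as follows.

- Under rule 2, take any $z\in Y_v$ and use (Q2).
- Under rule 3, if $u_i$ holds a letter $b\neq a_i$, take any $z\in Y_v$ and use $s_b\to\sigma_{a_i,z}$ at $u_i$. Otherwise take $z\in Y_v\cap F_{a_i}$ and use $s_{a_i}\to\sigma_{a_i,z}$ at $u_i$. Then follow the line to $(p_z,v)$ over the same nodes as the route of $P$ from $(c_{a_i},u_i)$.

Suppose that the route has reached $(p_y,u)$ with $y\in Y_u$, and that $u$ has letter $a$ and parent $\tilde u$. Choose $z\in Y_{\tilde u}$ with $y\in\delta_a(z)$. Continue through $(\sigma_{a,z},u)$ to $(p_z,\tilde u)$, again following the route of $P$. At the root, end in $g$.

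These routes share no relay. Each uses the relays $p_z$ only along one branch of its own tree. Each passage through $\sigma_{a,z}$ and its line follows a route of $P$ that starts at $c_a$ and ends on that branch. No route of $P$ is followed twice, and distinct routes of $P$ share neither a copy of $c_a$ nor a relay of its line. Note also that $(\sigma_{a,z},u)$ has been used only if $u$ holds $a$.

At each node that is not a root, serve $g$ from a held letter. Serve $(d_{a,z},u)$ directly if $u$ holds $a$ or $a'$. Otherwise $u$ holds some $b'$ with $b\ne a$, and $(\sigma_{a,z},u)$ is free, so use $s_{b'}\to\sigma_{a,z}\to d_{a,z}$.

A given supply starts at most $2k$ routes for defective nodes, one for its own demand $g$, and $2k|Z|$ for the demands $d_{a,z}$. The total is at most $M$, so we have a routing. Steps 2 and 3 prove (a).

**Step 4: the topology $E_T$.** Give the root of $T$ an arbitrary letter. For a node $v$ of $T$, let $\Phi(v)$ consist of $a(v)'$, of $a(v)$ unless $v$ is the root, and of $e_1,e_2$ if $v$ is a leaf.

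Create layers $L_0(v)=\{v\},L_1(v),\dots,L_h(v)$, where for each flag $f$
$$|L_f(v)|=2\ \text{ if } f\in\Phi(v),\qquad|L_f(v)|=3\ \text{ otherwise.}$$
Add all edges from $L_{f-1}(v)$ to $L_f(v)$, and from $L_h(v)$ to the parent of $v$ if there is one. For each leaf $v$, add a directed cycle of $3h$ new nodes, each with an edge to $v$. Every layer has at most one successor layer.

We route $P$ on $E_T$. Fix a flag $f$. Each cycle node has its demand $t_f$ served from $f$ steps back on its cycle. For a layer $L$, go back $f$ layers, making arbitrary choices at branchings.

- If this reaches a layer $L'$, serve $L$ from $L'$ as evenly as possible. The layer $L'$ serves no other layer. If $|L'|\ge2$, each of its nodes spends at most two units. If $L'=\{v\}$, then $L=L_f(v)$, and $v$ spends two units when $f\in\Phi(v)$.
- Otherwise $L=L_j(v)$ for a leaf $v$ and some $j<f$. For each leaf, these layers have at most $3h$ nodes in total. Serve them from distinct nodes of its cycle, taking $f-j-1$ steps along the cycle before moving to $v$.

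A line relay carries at most $3$ routes at a layer node and at most $6h$ at a cycle node. A unit of $s_f$ remains at every node, except at nodes $v$ of $T$ with $f\notin\Phi(v)$.

Each node now serves $d$ with a primed flag. Leaves and nodes outside $T$ serve $g_1,g_2$ with stop flags. An internal node of $T$ has $g_i$ served from $(c_{a(u)},u)$, where $u$ is its $i$-th child, through the layers of $u$. Hence $P$ works on $E_T$.

Suppose that $T$ does not win, so that $Z_0\ne\emptyset$. Apply Step 2 to this routing. Every node outside $T$ is a defective root. The remaining exploration follows $T$ from its root. If it had no defective node, it would stop only at empty sets, and $T$ would win. By Step 3, $Q_G$ works on $E_T$.

**Step 5: if $T$ wins, then $Q_G$ fails on $E_T$.** Suppose that a routing exists. Let $v\in T$ and $f\notin\Phi(v)$. Every walk of length $f$ into $L_f(v)$ starts at $v$. The three demands $t_f$ in that layer therefore exhaust the $3M$ units of $(s_f,v)$.

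Consequently, for $u\in T$ and $b\ne a(u)$, the demand $(d_{b,z},u)$ must be served through $(\sigma_{b,z},u)$. No route can enter the line from that relay.

We prove, from the leaves upwards, that no route visits $(p_z,v)$ with $v\in T$ and $z\in Y_v$. At a leaf, $Y_v$ is empty. At an internal node $v$, the stop supplies are exhausted, so such a route arrives along a line of length $h+1$. That line starts at a child $u$ of $v$, and hence at $(\sigma_{a,z},u)$ with $a=a(u)$. None of the arcs in (Q5) can bring it there:

- the supplies $s_b,s_{b'}$ with $b\ne a$ are exhausted at $u$;
- the arc from $s_a$ is absent, since $Y_v\cap F_a=\emptyset$;
- the relays $(p_y,u)$ with $y\in\delta_a(z)\subseteq Y_u$ are unvisited, by induction.

This proves the claim. At the root, all $s_a$ with $a\in\Sigma$ are exhausted and all $p_z$ with $z\in Z_0$ are unvisited. So $g$ is not served, a contradiction. This proves (b). ∎

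We can now state the main result.

**Theorem 4.** There are a fixed agent $P_*$ and a constant $\varepsilon>0$ such that the following hold.

(a) Deciding whether an agent of size $n$ replaces $P_*$ is EXPTIME-complete. No deterministic algorithm does so in time $O(2^{\varepsilon n})$.

(b) For every large $n$, some agent of size at most $n$ works on all members of $\mathcal T(P_*)$ with fewer than $2^{2^{\varepsilon n}}$ nodes, but does not replace $P_*$. ⋄

*Proof.* Consider a fixed one-tape alternating Turing machine that stays within $\ell=m+2$ cells on inputs of length $m$. We may assume that each non-halting state has two transitions, possibly equal, for each symbol.

Let $Z$ consist of the machine states and the pairs $(j,\gamma)$, where $j\in\mathbb Z_\ell$ and $\gamma$ is a tape symbol. Encode a configuration by its state and one pair for each cell, with positions measured from the head. Let $Z_0$ encode the initial configuration. Then $|Z|=O(m)$.

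Take a transition that reads $\gamma$ in state $q$, writes $\tilde\gamma$, enters $\tilde q$ and moves by $\eta$. Its letter forbids all states other than $q$ and all pairs $(0,\gamma_1)$ with $\gamma_1\neq\gamma$. Its map has the singleton values
$$\text{state}\mapsto\tilde q,\qquad(0,\gamma_1)\mapsto(-\eta,\tilde\gamma),\qquad(j,\gamma_1)\mapsto(j-\eta,\gamma_1)\quad(j\ne0).$$
A configuration avoids the forbidden set exactly when the transition applies, and it is then mapped to its successor.

Put a copy of every existential transition in both $\Sigma_1$ and $\Sigma_2$. For each universal state and symbol, put the $i$-th transition in $\Sigma_i$. Add to each $\Sigma_i$ a halting letter, which forbids the non-accepting states and maps everything to $\emptyset$. By induction on height, a winning tree exists if and only if the machine accepts. The alphabet does not depend on the input, and it can be enlarged by duplicating letters.

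We use two machines. For the first, take an EXPTIME-complete language that is decidable in time $2^{O(m)}$ but not in time $O(2^m)$. The disjoint union of a padded complete language and a language from the time hierarchy theorem will do. Every language decidable in time $2^{O(m)}$ is accepted by an alternating machine in linear space [11], and tape compression puts that machine in the form above. The second machine is deterministic. On input $0^m$ it runs through all $m$-bit strings and then accepts.

Choose $k$ large enough for both machines, and let $P_*$ be the agent of Lemma 3. By that lemma, $Q_G$ replaces $P_*$ if and only if no tree wins $G$. Moreover, $|Q_G|=O(m)$.

The first machine gives the hardness and the time bound in (a), since deterministic time classes are closed under complement. Theorem 3 gives membership in EXPTIME.

For the second machine a winning tree exists, but no winning tree has a leaf at depth less than $2^m$. Every winning tree thus has at least $2^{2^m}$ nodes. By Lemma 3(a), so does every counterexample. This proves (b). ∎

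**Remark 2.** The agents $P_*$ and $Q_G$ fail on the single node and work on the 2-cycle, where no supply is exhausted. They are therefore proper. By Theorem 3, Theorem 4 remains true if only strongly connected topologies are admitted. ⋄

**Remark 3.** The disjoint union of $P_*$ and $Q$ works exactly on $\mathcal T(P_*)\cap\mathcal T(Q)$. Hence deciding whether two agents work on the same topologies is also EXPTIME-complete. In particular, no polynomial-time invariant of agents takes equal values exactly on interchangeable agents. ⋄

One might still hope for an exact criterion that compares a few invariants of the agent with a few invariants of the topology, however hard they are to compute. Lemma 3 excludes this as well.

**Theorem 5.** Consider all agents of size at most $n$ and all topologies.

(a) If one party knows $Q$ and another knows $E$, deciding whether $Q$ works on $E$ takes $\Theta(n^2)$ bits in the worst case, even with interaction, randomization and error probability $1/3$.

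(b) Let $K$ be the least number of pairs of real functions $\varphi_i,\chi_i$ such that $Q$ works on $E$ if and only if $\varphi_i(E)\le\chi_i(Q)$ for all $i\le K$. Then $K=2^{\Theta(n^2)}$.

Both lower bounds hold already for topologies with $O(n^3)$ nodes. ⋄

*Proof.* For $R\subseteq\mathbb Z_m^2$, define a game with $Z=\mathbb Z_m$ and $Z_0=\{0\}$. Each $\Sigma_i$ has the following five letters.

| letter | idle | shift | apply | halt | test |
|---|---|---|---|---|---|
| $\delta(z)$ | $\{z\}$ | $\{z+1\}$ | $\{y:(z,y)\in R\}$ | $\emptyset$ | $\emptyset$ |
| $F$ | $\emptyset$ | $\emptyset$ | $\emptyset$ | $\emptyset$ | $\{0\}$ |

For $R'\subseteq\mathbb Z_m^2$, start with a tree of idle letters with one leaf for each pair $(i,j)$, $0\le i,j<m$. Below that leaf attach a path reading $i$ shifts, apply, and $m-j$ shifts. End the path with test if $(i,j)\in R'$, and with halt otherwise. Fill in missing siblings with halt leaves.

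Before the last letter of this path, the current set contains $0$ exactly when $(i,j)\in R$. So the tree wins if and only if $R\cap R'=\emptyset$. Lemma 3 gives agents $Q_R$ of size $O(m)$ and topologies $E_{R'}$ with $O(m^3)$ nodes such that
$$Q_R\text{ works on }E_{R'}\iff R\cap R'\ne\emptyset .$$
Take $m=\Theta(n)$. Set disjointness on a universe of size $m^2$ has bounded-error communication complexity $\Omega(m^2)$ [13]. Sending the whole agent takes $O(n^2)$ bits. This proves (a).

For (b), we use the standard argument from order dimension [14]. Consider the sets $R$ of size $\lfloor m^2/2\rfloor$, with complements $R^c$. Each pair $(Q_R,E_{R^c})$ violates some inequality. If distinct sets $R,S$ violated the same one, then
$$\chi_i(Q_R)<\varphi_i(E_{R^c})\le\chi_i(Q_S)<\varphi_i(E_{S^c})\le\chi_i(Q_R),$$
which is impossible. Hence $K=2^{\Omega(n^2)}$.

Conversely, one inequality for each of the $2^{O(n^2)}$ agents $Q_0$ suffices. Let $\varphi(E)$ indicate that $Q_0$ fails on $E$, and let $\chi(Q)$ indicate that $Q\ne Q_0$. ∎

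## V. Illustrative Example

Consider an agent with five states. The states $x_1,x_2$ have dedicated inputs. The states $x_3,x_4$ have self-loops and coupling edges from both $x_1$ and $x_2$. The state $x_5$ has coupling edges from both $x_3$ and $x_4$. This agent is proper and has no full matching in isolation, so Theorems 2 and 3 of [1] certify it only on topologies spanned by cycles.

In our Theorem 2, serving $x_5$ uses $\lambda$ of the two units at $x_3,x_4$. At most $2-\lambda$ remains for their self-loops, so they need weight at least $\lambda$ on incoming coupling edges. This uses $\lambda^2$ of the two units at $x_1,x_2$. Symmetric weights attain these bounds, so the test is passed exactly when $\lambda\le\sqrt2$.

The agent therefore works on every topology with in-degrees at least $5$ and out-degrees at most $7$. It can fail under the bounds $2$ and $3$. Indeed, take layers of $9$, $6$ and $4$ nodes as in the proof of Theorem 2. The copies of $x_5$ in the first layer and of $x_3,x_4$ in the second form a set of $21$ states with only $20$ in-neighbors.

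## VI. Conclusions and Further Research

The criteria of [1] for similar systems extend to an exact and efficient test for a lower bound on in-degrees combined with an upper bound on out-degrees. They cannot be extended efficiently to all classes defined by a reference agent. For one such class, certification needs exponential time, and testing swarms of less than doubly exponential size can miss a failure.

The agent $P_*$ is fixed but large, and it would be interesting to find the smallest reference agent with a hard replacement problem. Our constructions rely on directed edges, so the case of symmetric topologies remains open. So does the complexity of the dual problem: deciding whether every agent that works on one given topology also works on another.
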